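\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\sech}{sech}
\allowdisplaybreaks

\title{A sharp threshold for mode collapse in variational inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Variational inference can miss a mode of its target even when the target lies in the variational family. For a two-component Gaussian mixture with known weights and means at $\pm\mu_\star$, Soletskyi, Gabri\'e and Loureiro reduced the gradient flow to three equations. They found numerically that a stable collapsed state appears once $R=\|\mu_\star\|$ exceeds a critical value. We prove that this transition exists and is sharp, for all weights and in every dimension $d\ge2$. Below a radius $R_c$ almost no initialization collapses, and above it an open set does. If $\gamma\ge1$ is the ratio of the weights, then $R_c^2>\frac14\log\gamma$, and the difference tends to zero as $\gamma\to\infty$. For equal weights we find all attractors, and we show that the probability of collapse from a random start is of order $d^{-\kappa}$ with an explicit exponent. For unequal weights and large $R$, this probability tends to one instead.
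\end{abstract}

\section{Introduction}
Variational inference (VI) replaces a distribution $p$ that is hard to sample by a tractable one, $q_\theta$, fitted by descent on $D_{\rm KL}(q_\theta\|p)$. When $p$ has several modes, the fit often covers only some of them. This failure is called \emph{mode collapse}, and it is common in benchmarks \citep{blessing}.

\citet{sgl} isolated a minimal model of it. Both $p$ and $q_\theta$ are mixtures of two Gaussians with the same weights, and the two trainable means move on the sphere of radius $R$ that carries the target means. Their main result is a closed system for three overlaps and a division of its fixed points into three types. The third type, which contains the stable collapsed states, was accessible only numerically. Their computations suggested a critical radius $R_c$ below which collapse is never stable and above which it is.

Here we prove this. Our \textbf{main findings} are:
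\begin{itemize}
\item For all weights there is a single critical radius, independent of the dimension. It is the unique zero of an explicit scalar function, and $R_c^2=\frac14\log\gamma+O(\gamma^{-1/16})$ for a large weight ratio $\gamma$ (Theorem~\ref{thm:main}).
\item For equal weights we determine every attractor. Spurious minima appear strictly before they become collapsed, and below that earlier radius the flow finds the target from almost every start (Theorem~\ref{thm:bal}).
\item High dimension has opposite effects on balanced and unbalanced targets. In the first case the collapse probability decays as an explicit power of $d$. In the second, for large $R$, it tends to one exponentially fast (Theorem~\ref{thm:dim}).
\end{itemize}

\paragraph{Related work ---}
The model, the reduced equations and the question are due to \citet{sgl}. They also noted that fixed points are coplanar, and computed the Hessian eigenvalues at the explicit fixed points, checking most signs numerically. \citet{flg} added trainable variances and annealing, and estimated the collapse probability by matching a high-temperature and a low-temperature approximation. Their low-temperature argument predicts Theorem~\ref{thm:dim}(b), and our proof of Theorem~\ref{thm:dim}(a) uses their linearization in the sum and difference of the overlaps. Neither paper proves that a critical radius exists.

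\citet{huix} give guarantees for fixed-weight mixtures but do not address collapse. Collapse has been analysed for other variational families by \citet{sheng} (product measures) and \citet{brandon} (linear continuous flows). Spurious optima of the mixture \emph{likelihood} are studied by \citet{jin} and \citet{xu}; that objective is the divergence in the other direction.

\section{The model}
Let $d\ge2$, $w_1=w_\star\in(0,1)$, $w_2=1-w_\star$, and
\[
p=w_1\mathcal N(\mu_\star,I_d)+w_2\mathcal N(-\mu_\star,I_d),\qquad
q_\theta=w_1\mathcal N(\mu_1,I_d)+w_2\mathcal N(\mu_2,I_d),
\]
where $\mu_\star=Ru_\star$ and $\mu_i=Ru_i$ for unit vectors $u_\star,u_1,u_2$. By symmetry we assume $w_1\ge w_2$. Put
\[
N=R^2,\qquad \gamma=w_1/w_2,\qquad h=\tfrac12\log\gamma,\qquad m_i=u_i^\top u_\star,\qquad s=u_1^\top u_2 .
\]
With $z\sim\mathcal N(0,1)$, let $\tau_n(x)=\E\tanh(x+\sqrt n\,z)$ and $\tau=\tau_N$. Define
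\begin{equation}\label{eq:Tf}
T(m)=\tau(Nm+h),\qquad
f(s)=\frac{w_2}2\big[1+\tau_n(h-n)\big]=\frac{w_1}2\big[1-\tau_n(h+n)\big],\qquad n=\frac{N(1-s)}2 .
\end{equation}
These are the functions $-g$ and $f$ of \citet{sgl}. Indeed, their $f$ is $\E_{q_\theta}[\pi_1\pi_2]$, where $\pi_i$ is the posterior probability of component $i$, and this equals both $w_2\E_{\mathcal N(\mu_2,I_d)}\pi_1$ and $w_1\E_{\mathcal N(\mu_1,I_d)}\pi_2$.

By their computation of the gradient, $D_{\rm KL}(q_\theta\|p)/N$ equals, up to a constant,
\[
\ell=F(s)+w_1G(m_1)+w_2G(m_2),\qquad F'=f,\quad G'=-T .
\]
The spherical gradient flow of the means is
\begin{equation}\label{eq:flow}
\dot u_i=-(I_d-u_iu_i^\top)\big[f(s)u_j-w_iT(m_i)u_\star\big],\qquad \{i,j\}=\{1,2\},
\end{equation}
and the overlaps obey
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot m_i&=-(m_j-m_is)f(s)+w_i(1-m_i^2)T(m_i),\\
\dot s&=-2(1-s^2)f(s)+w_1(m_2-m_1s)T(m_1)+w_2(m_1-m_2s)T(m_2).
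\end{aligned}
\end{equation}
As in \citet{sgl}, the flow \emph{collapses} if it converges to a fixed point with $s>0$. We label fixed points by $(m_1,m_2,s)$. A fixed point is a \emph{strict saddle} if the Hessian of $\ell$ has a negative eigenvalue there. It is an \emph{attractor} if its orbit under the orthogonal maps fixing $u_\star$ is asymptotically stable.

\section{Fixed weight dynamics}
\subsection{Fixed points}
The attraction towards the mode $\pm\mu_\star$ and the repulsion between the two means are described by
\[
\psi_\pm(\theta)=\tau(N\cos\theta\pm h)\sin\theta,\qquad K(\phi)=f(\cos\phi)\sin\phi .
\]

\begin{proposition}\label{prop:fix}
Every trajectory of \eqref{eq:flow} converges, and for almost every initialization the limit is not a strict saddle. The fixed points are as follows.
\begin{enumerate}[label=(\roman*)]
\item For $s=-1$: the global minimum $(1,-1,-1)$, the flipped point $(-1,1,-1)$ and, if $\gamma=1$, the strict saddle $(0,0,-1)$. Let $\bar f=f(-1)/(w_1w_2)$, which decreases from $1$ to $0$ as $R$ grows. The flipped point is an attractor if $1-\bar f>2(w_1-w_2)^2\bar f^2$, and a strict saddle if the inequality is reversed.
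\item For $s=1$: the points with $m_1=m_2=m$, where $m=\pm1$ or $T(m)=0$. All are strict saddles.
\item For $|s|<1$: the configurations in which, for some sign $\varepsilon$, the vector $\varepsilon u_\star$ lies on the short arc from $u_1$ to $u_2$, at angles $\alpha,\beta>0$ from them, and
\begin{equation}\label{eq:bal}
w_1\psi_\varepsilon(\alpha)=w_2\psi_\varepsilon(\beta)=K(\alpha+\beta)>0 .
\end{equation}
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:fix}. In case (iii) the two means sit on opposite sides of the same target mode.

\subsection{The critical radius}
Each $\phi\in(0,\pi/2]$ has exactly one splitting $\phi=\alpha+\beta$ with $\alpha,\beta>0$ and $w_1\psi_+(\alpha)=w_2\psi_+(\beta)$; see Appendix~\ref{app:red}. For this splitting, set
\[
D(N,\phi)=\log\frac{w_2\psi_+(\beta)}{K(\phi)},\qquad M(N)=\sup_{0<\phi\le\pi/2}D(N,\phi).
\]
Thus $D>0$ when the heavier mode pulls the means together more strongly than they repel each other.

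\begin{theorem}[Sharp threshold]\label{thm:main}
For every $w_\star$, the function $M$ has exactly one zero, which we write as $R_c^2$. The following hold in every dimension $d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $R<R_c$, every fixed point with $s\ge0$ is a strict saddle. From almost every initialization the flow converges to a fixed point with $s<0$.
\item If $R>R_c$, there is an attractor with $0<s<1$ and $m_1,m_2>0$. In particular, the flow collapses from a nonempty open set of initializations.
\item We have $R_c^2>\max\{\log2,\ \frac14\log\gamma\}$, and $R_c^2=\frac14\log\gamma+O(\gamma^{-1/16})$ as $\gamma\to\infty$.
\end{enumerate}
\end{theorem}

The main point is that collapse, once stable, remains so at all larger radii. This does not follow from a simple comparison of forces. Increasing $R$ can weaken the attraction, because it spreads the argument of the $\tanh$ in $T$. It can also move the heavier component towards the mode, which changes the push on the lighter one. The proof, in Appendix~\ref{app:main}, first uses the equality of target and model weights to confine the region $\{D\ge0\}$. It then shows that $\partial_ND>0$ throughout the part of this region where $\partial_\phi D\ge0$.

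\subsection{Balanced targets}
Let $\M(n)=1-\tau_n(n)$, the minimum mean square error for a symmetric bit in Gaussian noise, and let $\Theta=N\,\E\sech^2(Rz)$.

\begin{theorem}\label{thm:bal}
Let $w_\star=1/2$. There are radii $0<R_0<R_s<R_c$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item The equation $T(m)=m\,\M(N(1-m^2))$ has a root $m_\circ\in(0,1)$ if and only if $\Theta>\M(N)$, that is, if and only if $R>R_0$. The root is unique and increases from $0$ to $1$ with $R$. It gives two fixed points $Z_\pm=(\pm m_\circ,\pm m_\circ,2m_\circ^2-1)$.
\item The points $Z_\pm$ are strict saddles for $R<R_s$ and attractors for $R>R_s$. The radius $R_c$ is the unique solution of $\sqrt2\,T(1/\sqrt2)=\M(N/2)$.
\item All other fixed points are strict saddles, except for the two global minima $(\pm1,\mp1,-1)$. In particular, for $R<R_s$ we have $q_\theta\to p$ from almost every initialization.
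\end{enumerate}
\end{theorem}
For $R_s<R<R_c$ the attractors $Z_\pm$ have $s<0$. So the numerical observation of \citet{sgl} that only types (i) and (ii) occur below $R_c$ does not hold for balanced targets. The proof is in Appendix~\ref{app:bal}.

\subsection{High-dimensional scenario}
Now draw $u_1$ and $u_2$ independently and uniformly from the sphere.

\begin{theorem}\label{thm:dim}
\begin{enumerate}[label=(\alph*)]
\item Let $w_\star=1/2$ and $R>R_s$. There are $c,C>0$, depending only on $R$, such that for all large $d$
\[
c\,d^{-\kappa}\le\mathbb P(\text{the flow converges to }Z_+\text{ or }Z_-)\le C\,d^{-\kappa},\qquad
\kappa=\frac{\M(N)}{2(\Theta-\M(N))} .
\]
For $R>R_c$ this is the probability of collapse.
\item Let $w_\star>1/2$. There is $R_1(w_\star)$ such that, for $R\ge R_1$ and $d\ge3$,
\[
\mathbb P(\text{collapse})\ge1-2\exp\Big(-\frac{d\log^2\gamma}{32R^4}\Big)-\exp\Big(-\frac{d-1}{32}\Big).
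\]
\end{enumerate}
\end{theorem}
Part (b) confirms that restarts are unlikely to help once $d\gg R^4$, the scale identified by \citet{sgl}. Part (a) shows that this conclusion depends on the imbalance. With equal weights the flow lingers near $(0,0,-1)$, and the repulsion, however weak, has time to separate the means. The proof is in Appendix~\ref{app:dim}.

\section{Conclusion}
In this model, collapse by mean alignment sets in at one well-defined radius, and unbalanced weights delay it: $R_c^2$ grows like $\frac14\log\gamma$. Whether a random start reaches the collapsed state is a separate matter, and there imbalance is harmful.

For unequal weights our description is not complete. We have not counted the collapsed attractors, we have not classified the type (iii) attractors with $s<0$, and the radius $R_1$ is not optimized.

\begin{thebibliography}{99}\small
\bibitem[Ball(1997)]{ball} K.~Ball. An elementary introduction to modern convex geometry. In \emph{Flavors of Geometry}, MSRI Publications 31, 1997.
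\bibitem[Blessing et~al.(2024)]{blessing} D.~Blessing, X.~Jia, J.~Esslinger, F.~Vargas and G.~Neumann. Beyond ELBOs: a large-scale evaluation of variational methods for sampling. \emph{ICML}, 2024.
\bibitem[Brandon et~al.(2026)]{brandon} J.~Brandon, B.~Loureiro, N.~A. Cayco-Gajic and A.~Pellegrino. The balance between feature learning and collapse in dynamical systems-based generative models. arXiv:2611.12156, 2026.
\bibitem[Fogliani et~al.(2026)]{flg} L.~Fogliani, B.~Loureiro and M.~Gabri\'e. Annealing in variational inference mitigates mode collapse: a theoretical study on Gaussian mixtures. arXiv:2602.12923, 2026.
\bibitem[Huix et~al.(2024)]{huix} T.~Huix, A.~Korba, A.~Durmus and E.~Moulines. Theoretical guarantees for variational inference with fixed-variance mixture of Gaussians. \emph{ICML}, 2024.
\bibitem[Jin et~al.(2016)]{jin} C.~Jin, Y.~Zhang, S.~Balakrishnan, M.~J. Wainwright and M.~I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. \emph{NeurIPS}, 2016.
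\bibitem[Karlin(1968)]{karlin} S.~Karlin. \emph{Total Positivity}. Stanford University Press, 1968.
\bibitem[Lee et~al.(2019)]{lee} J.~D. Lee, I.~Panageas, G.~Piliouras, M.~Simchowitz, M.~I. Jordan and B.~Recht. First-order methods almost always avoid strict saddle points. \emph{Math. Program.}, 176:311--337, 2019.
\bibitem[{\L}ojasiewicz(1984)]{loj} S.~{\L}ojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. \emph{Seminari di Geometria 1982--1983}, Bologna, 115--117, 1984.
\bibitem[Pr\'ekopa(1973)]{prekopa} A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34:335--343, 1973.
\bibitem[Sheng et~al.(2025)]{sheng} S.~Sheng, B.~Wu and A.~Gonz\'alez-Sanz. Mode collapse of mean-field variational inference. arXiv:2510.17063, 2025.
\bibitem[Soletskyi et~al.(2024)]{sgl} R.~Soletskyi, M.~Gabri\'e and B.~Loureiro. A theoretical perspective on mode collapse in variational inference. arXiv:2410.13300, 2024.
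\bibitem[Xu et~al.(2018)]{xu} J.~Xu, D.~Hsu and A.~Maleki. Benefits of over-parameterization with EM. \emph{NeurIPS}, 2018.
\end{thebibliography}

\appendix
\section*{\LARGE Appendix}

\section{Gaussian integrals}
The function $\tau$ is odd and strictly increasing. Define
\[
V_n(y)=e^{-n/2}\,\E\sech(y+\sqrt n\,z),\qquad \rho=\frac{\tau'}{\tau},\qquad \omega=-\frac{\tau''}{2\tau'},\qquad \nu=2N+1 .
\]

\begin{lemma}\label{lem:g}
\begin{enumerate}[label=(\alph*)]
\item $1-\tau_n(x)=e^{n-x}V_n(x-n)=e^{2n-2x}[1+\tau_n(x-2n)]$.
\item $-1\le\partial_n\log V_n(y)<0$. Moreover $f(s)=\frac12\sqrt{w_1w_2}\,V_n(h)$, so that $f(1)=w_1w_2$, $0<f'/f\le N/2$ and $f(s)\le\frac14e^{-N(1-s)/4}$.
\item On $(0,\infty)$ the functions $-\tau''/\tau$, $x\rho$, $\rho$ and $(x-N\omega)\rho$ are positive and strictly decreasing, and $x\rho<1$.
\item For $x>0$, $\omega$ is nondecreasing and $\omega<\min\{1,x/\nu\}$. For all $x$, $\tau'(x)\ge\nu^{-1/2}e^{-x^2/\nu}$.
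\item For $0\le x\le2N$, we have $1-\tau(x)\ge e^{-x}$ and $\tau'(x)(1-\omega(x))\ge\nu^{-1/2}e^{-x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $1-\tanh y=e^{-y}\sech y=e^{-2y}(1+\tanh y)$ and absorb the exponential into the Gaussian.

(b) The heat equation and $\sech''=\sech-2\sech^3$ give $\partial_nV_n(y)=-e^{-n/2}\E\sech^3(y+\sqrt n\,z)$. The formula for $f$ follows from (a) and \eqref{eq:Tf}.

(c) Let $Y=x+Rz$. For odd $g$, the ratio $\E g(Y)/\tau(x)$ is the mean of $g/\tanh$ under the density on $(0,\infty)$ proportional to $\tanh(y)e^{-y^2/2N}\sinh(xy/N)$. For $x'>x>0$ the ratio $\sinh(x'y/N)/\sinh(xy/N)$ increases in $y$. Hence $\E g(Y)/\tau(x)$ strictly decreases in $x$ whenever $g/\tanh$ strictly decreases. This is the classical monotone likelihood ratio argument \citep{karlin}.

Apply it to $g=-\tanh''$ and to $g(y)=y\tanh'y$, for which $g/\tanh$ is $2\sech^2y$ and $2y/\sinh2y$. Stein's lemma gives
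\[
x\tau'=\E[Y\tanh'Y]-N\tau'',\qquad (x-N\omega)\tau'=\E[Y\tanh'Y]-\tfrac N2\tau'' .
\]
The claims follow, since $x\rho\to1$ as $x\to0$.

(d) Convolution preserves log-concavity \citep{prekopa}. So $\tau'$ is log-concave and $\omega$ is nondecreasing. Also
\begin{equation}\label{eq:sech3}
\tau'(1-\omega)=\E[e^{-Y}\sech^3Y]=e^{N/2-x}\,\E\sech^3(x-N+Rz)>0 .
\end{equation}
The function $H(y)=e^{y^2}\sech^2y\ge1$ is even and strictly convex, and completing the square gives
\[
\tau'(x)=\nu^{-1/2}e^{-x^2/\nu}\,\E H\big(x/\nu+\sqrt{N/\nu}\,z\big).
\]
The last factor is at least $1$ and has positive derivative for $x>0$. This gives both remaining bounds.

(e) The functions $y\mapsto\E\sech^j(y+Rz)$ are even and log-concave, hence nonincreasing in $|y|$. By (a) and \eqref{eq:sech3}, both $e^x(1-\tau)$ and $e^x\tau'(1-\omega)$ are therefore minimal on $[0,2N]$ at $x=0$. There they equal $1$ and $\tau'(0)\ge\nu^{-1/2}$.
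\end{proof}

\section{Fixed points of the flow}\label{app:fix}
Place $u_1,u_2$ in a plane through $\varepsilon u_\star$, on opposite sides of it and at angles $\alpha,\beta$. Write $\ell_\varepsilon(\alpha,\beta)$ for the resulting value of $\ell$. Then
\begin{equation}\label{eq:plane}
\partial_\alpha\ell_\varepsilon=w_1\psi_\varepsilon(\alpha)-K(\alpha+\beta),\qquad
\partial_\beta\ell_\varepsilon=w_2\psi_\varepsilon(\beta)-K(\alpha+\beta).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:fix}]
Write $T_i=T(m_i)$.

\emph{Classification.} If $|s|=1$, the fixed point equations say that $u_1=\pm u_\star$ or $T_1=T_2=0$. The second option means $m_1=m_2=-h/N$, which for $s=-1$ forces $h=0$. This gives the lists in (i) and (ii).

If $|s|<1$, the projection of $u_j$ orthogonal to $u_i$ is nonzero. So \eqref{eq:flow} vanishes exactly when $T_1T_2\ne0$ and
\[
u_\star=c_1u_1+c_2u_2,\qquad c_1=\frac{f(s)}{w_2T_2},\quad c_2=\frac{f(s)}{w_1T_1}.
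\]
If $T_1>0>T_2$, then $m_1-m_2=(c_1-c_2)(1-s)<0$, which is impossible because $T$ is increasing. The case $T_2>0>T_1$ is symmetric. So $c_1$ and $c_2$ have a common sign $\varepsilon$, and $\varepsilon u_\star$ lies on the short arc. The law of sines gives $|c_1|=\sin\beta/\sin(\alpha+\beta)$ and $|c_2|=\sin\alpha/\sin(\alpha+\beta)$, which is \eqref{eq:bal}.

\emph{Stability.} At $u_1=u_2=\varepsilon u_\star$, the second derivative of $\ell_\varepsilon$ in the direction $(w_2,w_1)$ is $-w_1w_2[1-\tau(N+\varepsilon h)]<0$. If $s=1$ and $T(m)=0$, each term of $\ell$ is at its maximum, and rotating $u_2$ gives second derivative at most $-f(1)<0$. At $(0,0,-1)$, rotating both vectors rigidly towards the target axis gives second derivative $-T'(0)<0$.

At the flipped point, use as coordinates the components of $u_1,u_2$ orthogonal to $u_\star$. The Hessian is $d-1$ copies of
\[
\begin{pmatrix}f(-1)-w_1T(-1)&f(-1)\\ f(-1)&f(-1)+w_2T(1)\end{pmatrix}.
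\]
By \eqref{eq:Tf}, $T(1)=1-2w_2\bar f$ and $T(-1)=2w_1\bar f-1$. So the determinant is $w_1w_2[1-\bar f-2(w_1-w_2)^2\bar f^2]$. The lower right entry is positive, and the criterion follows.

\emph{Convergence.} A gradient trajectory that accumulates at a point near which the loss is real analytic converges to that point \citep{loj}. The loss is smooth everywhere and analytic on $\{s<1\}$, so it remains to treat limit sets contained in (ii). A nonconstant trajectory cannot accumulate at a global maximum. Its limit set is connected, so it is one of the two points $\pm(u_\star,u_\star)$.

Finally, for a $C^1$ diffeomorphism of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set \citep{lee}. Apply this to the time-one map of the flow.
\end{proof}

\begin{lemma}\label{lem:att}
Suppose that $(\alpha_*,\beta_*)$, with $\alpha_*,\beta_*>0$ and $\alpha_*+\beta_*<\pi$, is an isolated critical point and a strict local minimum of $\ell_\varepsilon$. Then the corresponding fixed point is an attractor.
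\end{lemma}
\begin{proof}
Take any nearby $u_1,u_2$, at angles $\alpha,\beta$ from $\varepsilon u_\star$. The triangle inequality gives $s\ge\cos(\alpha+\beta)$. So $\ell\ge\ell_\varepsilon(\alpha,\beta)$, with equality only in the planar configuration. The orbit is therefore a strict local minimum set of $\ell$, and by Proposition~\ref{prop:fix} no other fixed point is near it. Thus $\ell$ is a strict Lyapunov function for the orbit.
\end{proof}

\begin{lemma}\label{lem:sturm}
A solution of \eqref{eq:bal} with $\varepsilon=-$ and $\alpha>\beta$ is a strict saddle.
\end{lemma}
\begin{proof}
Write $\psi=\psi_-$ and $x=N\cos\theta-h$. On $(0,\pi)$, the set where $\psi>0$ is an interval $(0,\theta_0)$ with $\theta_0\le\pi/2$. There $\psi''=-U\psi$, where
\[
U=1+3(x+h)\rho(x)-N^2\sin^2\theta\;\frac{\tau''(x)}{\tau(x)} .
\]
By Lemma~\ref{lem:g}(c), $U$ is positive and strictly increasing in $\theta$. So $\psi$ is strictly concave, with a maximum at some $\theta_\dagger$. Since $\psi(\alpha)=\psi(\beta)/\gamma\le\psi(\beta)$, we have $\alpha>\theta_\dagger$.

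We claim that $\psi'(\alpha)/\psi(\alpha)+\psi'(\beta)/\psi(\beta)<0$. This is clear if $\beta\ge\theta_\dagger$. Otherwise, use
\[
\psi'(\theta)^2=2\int_{\psi(\theta)}^{\psi(\theta_\dagger)}U\,v\,dv,
\]
where $U$ is evaluated at the point of height $v$ on the same side of $\theta_\dagger$ as $\theta$. For $\alpha$ the integrand is larger than for $\beta$, and the range is at least as long. So $|\psi'(\alpha)|>\psi'(\beta)$, which proves the claim.

By \eqref{eq:plane} and \eqref{eq:bal}, the second derivative of $\ell_-$ in the direction $(1,-1)$ is $K(\alpha+\beta)$ times this negative sum.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Reduction to one angle}\label{app:red}
Let $\alpha,\beta>0$ with $\phi=\alpha+\beta\le\pi/2$. Put $m_1=\cos\alpha$, $m_2=\cos\beta$, $s=\cos\phi$, and
\[
x_i=Nm_i+h,\qquad T_i=\tau(x_i),\qquad y_i=N\rho(x_i),\qquad \omega_i=\omega(x_i).
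\]
The logarithmic derivatives of $\psi_+$ at $\alpha$ and $\beta$ are
\[
a=\cot\alpha-y_1\sin\alpha,\qquad b=\cot\beta-y_2\sin\beta .
\]
Since $m_iy_i\le x_i\rho(x_i)<1$, we have $a>2\cot2\alpha$ and $b>2\cot2\beta$. Hence $\psi_+$ increases on $(0,\pi/4]$, and
\[
a+b>\frac{2\sin2\phi}{\sin2\alpha\,\sin2\beta}\ge0 .
\]
So $\alpha\mapsto\log[w_1\psi_+(\alpha)/(w_2\psi_+(\phi-\alpha))]$ is strictly increasing on $(0,\phi)$. It equals $2h$ at $\phi/2$, and if $h>0$ it tends to $-\infty$ at $0$. It therefore has a unique zero $\alpha(\phi)\in(0,\phi/2]$, which is analytic in $(N,\phi)$.

From now on $(\alpha,\beta)$ is this splitting. Then $\alpha\le\beta$, $a>0$, and
\begin{equation}\label{eq:eta}
\eta:=\frac{\sin\alpha}{\sin\beta}=\frac{T_2}{\gamma T_1}\le\frac1\gamma,\qquad
e^{-D}=f(s)\Big[\frac{m_1}{w_2T_2}+\frac{m_2}{w_1T_1}\Big].
\end{equation}
The second formula shows that $D$ extends continuously to $\phi=0$, with $D(N,0)=\log T(1)<0$. By \eqref{eq:bal}, the fixed points with $\varepsilon=+$ and $0\le s<1$ are exactly the zeros of $D$.

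\subsection{A priori bounds}
\begin{lemma}\label{lem:apriori}
If $D(N,\phi)\ge0$, then $N>\log2$ and $x_2<2N$.
\end{lemma}
\begin{proof}
Write $m=m_2$, so that $0\le s<m<1$. The hypothesis reads
\begin{equation}\label{eq:hyp}
T_2\ge\frac{\sin\phi}{\sin\beta}\,\frac{f(s)}{w_2}>\frac{f(s)}{w_2}.
\end{equation}
We have $m-s=m(1-m_1)+\eta(1-m^2)$ and $1-m_1=\eta^2(1-m^2)/(1+m_1)\le\eta^2(1-m)$. Therefore
\begin{equation}\label{eq:ms}
m-s\le\gamma^{-1}(1-m)\big[1+(1+\eta)m\big].
\end{equation}

\emph{Suppose that $N\le\log2$.} Let $n=N(1-m)/2$ and $f_0=f(m)/w_2\le w_1$. By Lemma~\ref{lem:g}(a,b),
\[
\frac{1-T_2}{1-f_0}=\frac{2V_N(h-2n)}{V_n(h-2n)}\ge2e^{n-N}\ge1+n .
\]
Hence
\[
\frac{T_2}{f_0}\le1-n\,\frac{1-f_0}{f_0}\le1-\frac n\gamma<e^{-n/\gamma}.
\]
On the other hand, $\log(\sin\phi/\sin\beta)\ge(m^2-s^2)/2$ and $f(s)/f(m)\ge e^{-N(m-s)/2}$. As $s\ge0$, \eqref{eq:hyp} gives
\[
\frac{T_2}{f_0}\ge e^{-(m-s)(N-m)/2}.
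\]
Together these give $(m-s)(N-m)>N(1-m)/\gamma$. So $m<N<1/\sqrt2$. By \eqref{eq:ms} we get $[1+(1+\eta)m](N-m)>N$, that is, $(1+\eta)(N-m)>1$. But $\sin\alpha\le\cos\beta$ gives $\eta\le m/\sqrt{1-m^2}\le\sqrt2\,m$, so
\[
(1+\eta)(N-m)\le(1+\sqrt2\,m)\big(\tfrac1{\sqrt2}-m\big)=\frac{1-2m^2}{\sqrt2}<1 .
\]
This is a contradiction.

\emph{Suppose that $x_2\ge2N$.} Then $h\ge N>\log2$, so $\eta\le1/4$. Let $X=e^{2N-2x_2}=\gamma^{-1}e^{2N(1-m)}<1$. Lemma~\ref{lem:g}(a) gives $T_2\le1-X$. By \eqref{eq:ms} and the inequality $\frac94t\le e^t$, we have $2N(m-s)\le X$.

By \eqref{eq:Tf}, $f(s)/w_2=\E(1+W)^{-1}$ for a lognormal variable $W$ of mean $\gamma^{-1}e^{2N(1-s)}=Xe^{2N(m-s)}$. Jensen's inequality and $e^X\le1/(1-X)$ now give
\[
\frac{f(s)}{w_2}\ge\frac1{1+Xe^X}\ge1-X\ge T_2 ,
\]
which contradicts \eqref{eq:hyp}.
\end{proof}

\subsection{Monotonicity in the radius}
\begin{lemma}\label{lem:key}
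If $D\ge0$ and $\partial_\phi D\ge0$ at $(N,\phi)$, then $\partial_ND>0$ there.
\end{lemma}
\begin{proof}
\emph{Step 1: an identity.} By the heat equation, the derivative of $\log T(m_i)$ in $N$ at fixed $m_i$ is $A_i=y_i(m_i-\omega_i)/N$. The function $f$ depends on $(N,s)$ only through $N(1-s)$. Put $\lambda=b/a>-1$. Implicit differentiation of the splitting gives
\begin{equation}\label{eq:derivs}
\partial_ND=\frac{A_2+\lambda A_1}{1+\lambda}+\frac{1-s}N\,\frac{f'(s)}{f(s)},\qquad
\partial_\phi D=\frac b{1+\lambda}-\cot\phi+\frac{f'(s)}{f(s)}\sin\phi .
\end{equation}
Introduce
\[
t_\theta=\tan\frac\theta2=\frac{1-\cos\theta}{\sin\theta},\qquad
Q_\theta=t_\theta\cot\theta=\frac{\cos\theta}{1+\cos\theta},\qquad
\Pi_i=y_i(1-\omega_i).
\]
Then $NA_1=\Pi_1-Q_\alpha+at_\alpha$ and $NA_2=\Pi_2-Q_\beta+bt_\beta$. The terms in $f'$ cancel in the combination
\begin{equation}\label{eq:id}
\begin{gathered}
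(1+\lambda)\big(N\partial_ND-t_\phi\,\partial_\phi D\big)=\Pi_2+\lambda\Pi_1-E(\lambda,b),\\
E(\lambda,b)=(Q_\beta-Q_\phi)+\lambda(Q_\alpha-Q_\phi)+b\,(t_\phi-t_\alpha-t_\beta).
\end{gathered}
\end{equation}
Since $\partial_\phi D\ge0$, it suffices to show that the right-hand side of the identity is positive.

The three brackets in $E$ are nonnegative, and $Q_\alpha\ge Q_\beta\ge Q_\phi\ge0$. Since $x_1\ge x_2$, Lemma~\ref{lem:g}(c,d) gives $y_1\le y_2$ and $0<\Pi_1\le\Pi_2$.

\emph{Step 2: two sufficient conditions.} We have $b\le\cot\beta$ and
\[
b\tan\beta=1-\frac{y_2\sin^2\beta}{m_2}\le1-\frac{y_1\sin^2\alpha}{m_1}=a\tan\alpha ,
\]
so $\lambda\le\lambda_0:=\tan\alpha\cot\beta$. Using $Q_\theta=t_\theta\cot\theta$ and the addition formula for $\cot$,
\begin{equation}\label{eq:E0}
E(\lambda_0,\cot\beta)=t_\phi\big[\cot\beta-(1+\lambda_0)\cot\phi\big]=t_\phi\tan\alpha\le\eta\le\gamma^{-1}.
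\end{equation}
Here we used $t_\phi\le1$ and $\cos\alpha\ge\sin\beta$. So the right-hand side of the identity in \eqref{eq:id} is at least
\[
\Pi_2-\gamma^{-1}\quad\text{if }b\ge0,\qquad\qquad
(1+\lambda)\big[\Pi_2-(Q_\beta-Q_\phi)\big]\quad\text{if }b<0 .
\]
By \eqref{eq:E0}, $Q_\beta-Q_\phi\le\gamma^{-1}$. We are therefore done if $\Pi_2>\gamma^{-1}$, and also if $b<0$ and $\Pi_2>Q_\beta$.

\emph{Step 3: the case $x_2\le\nu m_2$.} Then $h\le(N+1)m_2\le(N+1)m_1$. So Lemma~\ref{lem:g}(d) gives $\omega_i<m_i$ for both $i$. If $b\ge0$, then $\partial_ND>0$ directly from \eqref{eq:derivs}. If $b<0$, then $y_2>m_2/(1-m_2^2)$, and hence
\[
\Pi_2>y_2(1-m_2)>\frac{m_2}{1+m_2}=Q_\beta .
\]

\emph{Step 4: the case $x_2>\nu m_2$.} Write $x=x_2$. Lemma~\ref{lem:apriori} gives $x<2N$, so Lemma~\ref{lem:g}(e) applies. Thus
\[
\Pi_2\ge\frac N{\sqrt\nu}\,\frac{e^{-x}}{1-e^{-x}},\qquad\text{while}\qquad
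\gamma^{-1}=e^{-2x+2Nm_2}\le e^{-x}e^{-x/\nu}.
\]
It remains to show that $(1-e^{-x})e^{-x/\nu}<N/\sqrt\nu$.

The maximizer of $(1-e^{-x})^2/x$ satisfies $e^x=1+2x$. It therefore exceeds $1$, and the maximum is $4x/(1+2x)^2<4/9$. Also $\sqrt x\,e^{-x/\nu}\le\sqrt{\nu/(2e)}$. Hence
\[
(1-e^{-x})e^{-x/\nu}\le\frac{2\sqrt\nu}{3\sqrt{2e}}<0.286\sqrt\nu .
\]
Finally, Lemma~\ref{lem:apriori} gives $N>\log2>0.69$, so $N/\nu>0.69/2.38>0.289$.
\end{proof}

\subsection{Existence and location of the threshold}
\paragraph{Uniqueness of the zero ---}
The function $M(N)=\max_{[0,\pi/2]}D(N,\cdot)$ is continuous. It is negative for $N\le\log2$ by Lemma~\ref{lem:apriori}. It is positive for large $N$ by \eqref{eq:eta}, since at $\phi=\pi/4$ we have $T_i\to1$ and $f\to0$.

Suppose that $M(N_1)=0$. The maximizers form a compact subset of $(0,\pi/2]$, and $\partial_\phi D\ge0$ at each of them. By Lemma~\ref{lem:key}, $\partial_ND>0$ in a neighbourhood of this set. Away from it, $D$ stays negative for $N$ near $N_1$. So $M$ is negative just before $N_1$ and positive just after. Every zero is of this kind, so there is exactly one. Thus $M<0$ for $R<R_c$ and $M>0$ for $R>R_c$.

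\paragraph{Proof of (a) ---}
Let $R<R_c$. By Proposition~\ref{prop:fix}, only solutions $(\alpha,\beta)$ of \eqref{eq:bal} with $\phi=\alpha+\beta\le\pi/2$ need attention. There is none with $\varepsilon=+$, because $D<0$. Those with $\varepsilon=-$ and $\alpha>\beta$ are strict saddles by Lemma~\ref{lem:sturm}.

Suppose that $\varepsilon=-$ and $\alpha\le\beta$. The ratio $\psi_+/\psi_-=\tau(x+2h)/\tau(x)$, where $x=N\cos\theta-h>0$, is at least $1$. It is nondecreasing in $\theta$ because $\rho$ decreases. Hence
\[
w_2\psi_+(\beta)\ge w_1\psi_+(\alpha)\ge K(\phi).
\]
The first inequality gives $\alpha\le\alpha(\phi)\le\pi/4$. As $\psi_+$ increases on $(0,\pi/4]$, the second gives $D(N,\phi)\ge0$, a contradiction.

The almost sure statement now follows from Proposition~\ref{prop:fix}.

\paragraph{Proof of (b) ---}
Let $R>R_c$. The analytic function $D(N,\cdot)$ is negative near $0$ and positive somewhere. So it passes from negative to positive values at an isolated zero $\phi_*<\pi/2$.

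By Appendix~\ref{app:red} and \eqref{eq:plane}, $\alpha(\phi)$ is the strict minimizer of $\alpha\mapsto\ell_+(\alpha,\phi-\alpha)$. The minimum value has $\phi$-derivative $K(\phi)(e^D-1)$. So the splitting of $\phi_*$ is an isolated critical point and a strict local minimum of $\ell_+$, and Lemma~\ref{lem:att} applies.

\paragraph{Proof of (c) ---}
At $N=R_c^2$ the function $D$ has a zero. Lemma~\ref{lem:apriori} gives $N>\log2$ and $h<x_2<2N$, which are the lower bounds.

For the upper bound, put $\delta=14\gamma^{-1/16}=14e^{-h/8}$ and take $\gamma$ so large that $\delta\le1$. Let $N=(h+\delta)/2$, which then exceeds $1$, and let $\phi=\pi/2$, $n=N/2$ and $X=e^{2N-2h}$. Here $m_2=\sin\alpha\le\gamma^{-1}$, so $T_2\sin\beta\ge\tau(h)-\gamma^{-2}$. Lemma~\ref{lem:g}(a) gives
\[
1-\tau(h)=X[1-\tau(\delta)],\qquad 1-\frac{f(0)}{w_2}=\frac X2\big[1+\tau_n(n-\delta)\big].
\]
Since $\gamma^{-2}\le Xe^{-2N}$, we obtain
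\[
T_2\sin\beta-\frac{f(0)}{w_2}\ge X\Big[\tau(\delta)-\tfrac12\big(1-\tau_n(n-\delta)\big)-e^{-2N}\Big].
\]
By Lemma~\ref{lem:g}(c,d), $\tau(\delta)\ge\delta\tau'(\delta)\ge\delta/(e\sqrt{3N})$. Since $\int\sech=\pi$, we have
\[
1-\tau_n(n-\delta)=e^\delta V_n(\delta)\le e\sqrt{\pi/N}\,e^{-N/4}.
\]
Moreover $\delta\ge14e^{-N/4}$ and $e^{-2N}\le0.2\,e^{-N/4}/\sqrt N$. The bracket is therefore at least
\[
\frac{e^{-N/4}}{\sqrt N}\Big(\frac{14}{e\sqrt3}-\frac{e\sqrt\pi}2-0.2\Big)>0 .
\]
So $D(N,\pi/2)>0$, and $R_c^2<\frac14\log\gamma+7\gamma^{-1/16}$. \qed

\section{Proof of Theorem~\ref{thm:bal}}\label{app:bal}
Here $h=0$, $\psi_+=\psi_-=:\psi$, $T'(0)=\Theta$ and $4f(s)=\M(N(1-s)/2)$. By Lemma~\ref{lem:g}, $\M(n)=V_n(0)$ has negative derivative and decreases from $1$ to $0$.

Lemma~\ref{lem:sturm}, and the symmetry between the two components, show that all solutions of \eqref{eq:bal} with $\alpha\ne\beta$ are strict saddles. For $\alpha=\beta=\theta$ and $m=\cos\theta\in(0,1)$,
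\[
\frac{d}{d\theta}\,\ell_\pm(\theta,\theta)=m\sin\theta\;J(N,m),\qquad J(N,m)=\frac{T(m)}m-\M\big(N(1-m^2)\big).
\]
By Lemma~\ref{lem:g}(c), $\partial_mJ<0$. The limits of $J$ at $m=0$ and $m=1$ are $\Theta-\M(N)$ and $T(1)-1<0$. So there is a root $m_\circ$, necessarily unique, exactly when $\Theta>\M(N)$. The quantity $\Theta=R\,(2\pi)^{-1/2}\int\sech^2(y)e^{-y^2/2N}dy$ increases from $0$ to $\infty$, and this defines $R_0$.

With $x=Nm$, Lemma~\ref{lem:g}(c) also shows that
\begin{equation}\label{eq:dN}
\partial_N\log T(m)=\frac{(x-N\omega(x))\,\rho(x)}N\quad\text{is positive and decreasing in }m .
\end{equation}
Hence $\partial_NJ>0$, and $m_\circ$ is continuous and strictly increasing in $R$. It tends to $0$ as $R\downarrow R_0$. It tends to $1$ as $R\to\infty$, because $J\to1/m$. This proves (a). Together with Proposition~\ref{prop:fix} and the next paragraph, it also gives (c).

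At $Z_\pm$ the Hessian of $\ell_\pm$ has eigenvectors $(1,1)$ and $(1,-1)$. The first eigenvalue is positive because $\partial_mJ<0$. The second has the sign of $\psi'(\theta)$, which is the sign of
\[
\frac{m^2}{1-m^2}-\frac{mT'(m)}{T(m)}
\]
at $m=m_\circ$. By Lemma~\ref{lem:g}(c), this expression increases in $m$ and has a single zero $m_\dagger\in(0,1/\sqrt2)$. By \eqref{eq:dN}, $T'/T$ is nonincreasing in $N$, and so $m_\dagger$ is nonincreasing in $N$. Thus $m_\circ-m_\dagger$ changes sign at exactly one radius $R_s>R_0$. Below it $Z_\pm$ are strict saddles, and above it they are attractors by Lemma~\ref{lem:att}.

Finally, $D(N,\phi)$ has the sign of $J(N,\cos(\phi/2))$. So $R_c$ is the radius at which $m_\circ=1/\sqrt2$. This gives the equation in (b), and $R_s<R_c$ because $m_\dagger<1/\sqrt2$. \qed

\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}
A uniform vector $u$ on $\mathbb S^{d-1}$ satisfies $\mathbb P(u^\top v\ge t)\le e^{-dt^2/2}$ for every unit vector $v$ and $t\ge0$ \citep{ball}. The density of $u^\top v$ is $c_d(1-m^2)^{(d-3)/2}$, with $c_d\asymp\sqrt d$.

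\subsection{Balanced targets}
Constants below depend only on $R$. Put $\xi=(m_1+m_2)/2$, $\zeta=(m_1-m_2)/2$ and $\chi(m)=(1-m^2)T(m)$. The function $\chi$ is odd, with $\chi'(0)=\Theta$. By \eqref{eq:ode},
\[
\dot\xi=-(1-s)f\xi+\tfrac14[\chi(\xi+\zeta)+\chi(\xi-\zeta)],\qquad
\dot\zeta=(1+s)f\zeta+\tfrac14[\chi(\xi+\zeta)-\chi(\xi-\zeta)].
\]

\paragraph{Leaving the equator ---}
Fix a small $\delta\in(0,m_\circ)$ and let $\Omega=\{|\zeta|<|\xi|<\delta,\ s\le1/2\}$. In $\Omega$,
\[
\dot\xi=\xi\,[\Lambda_++O(1+s+\xi^2)],\qquad
\dot\zeta=\zeta\,[\Lambda_-+O(1+s+\xi^2)],\qquad
\dot s\le-f(-1)(1+s)+C\xi^2 .
\]
Here $\Lambda_+=(\Theta-\M(N))/2>0$ and $\Lambda_-=\Theta/2$, so $\Lambda_-/\Lambda_+=1+2\kappa$.

For small $\delta$, a trajectory starting in $\Omega$ cannot leave through $s=1/2$, and $1+s\le2e^{-f(-1)t}+C\delta^2$ until it leaves. So $\dot\xi/\xi\ge\Lambda_+/2$ after a time that does not depend on the starting point. The exit time is therefore finite, and up to that time $\int\xi^2dt\le C$. The inequality for $\dot s$ then gives $\int(1+s)\,dt\le C$. Integrating the first two equations, we obtain, up to the exit time,
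\begin{equation}\label{eq:power}
|\zeta(t)|\asymp|\zeta(0)|\,\big(\xi(t)/\xi(0)\big)^{1+2\kappa}.
\end{equation}

\paragraph{Upper bound ---}
The quadrants $\{m_1\ge0\ge m_2\}$ and $\{m_2\ge0\ge m_1\}$ are forward invariant, since $\dot m_i=-m_jf(s)$ when $m_i=0$. So a trajectory that converges to $Z_\pm$ has $|\zeta|<|\xi|$ at all times.

Outside an event of probability $Ce^{-cd}$, such a trajectory starts in $\Omega$. It must leave through $|\xi|=\delta$, and \eqref{eq:power} then gives $|\zeta(0)|\le C|\xi(0)|^{1+2\kappa}$. The density of $(\xi(0),\zeta(0))$ is at most $Cd\,e^{-cd\xi^2}$. This event therefore has probability at most
\[
Cd\int|\xi|^{1+2\kappa}e^{-cd\xi^2}d\xi\le C'd^{-\kappa}.
\]

\paragraph{Lower bound ---}
Consider a trajectory with $\zeta=0$, $\xi>0$ and $s<1$. These conditions persist. Its limit is $Z_+$, $(0,0,\pm1)$ or $(1,1,1)$, and we exclude the last three:
\begin{itemize}
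\item The point $(0,0,1)$ is a global maximum.
\item Near $(0,0,-1)$ we have $\dot\xi>0$.
\item Near $(1,1,1)$ we have $\dot s=(1-s)[\xi T(\xi)-2(1+s)f(s)]<0$, since $T(1)<1=4f(1)$.
\end{itemize}
So the basin of $Z_+$ contains the compact set of attainable triples with $\xi=\delta$, $\zeta=0$ and $s\le1/2$. The basin is open and is the same for all $d\ge3$. It therefore contains all attainable triples with $\xi=\delta$, $|\zeta|\le\delta'$ and $s\le1/2$, for some $\delta'>0$.

Now suppose that
\[
d^{-1/2}\le\xi(0)\le2d^{-1/2},\qquad |\zeta(0)|\le c_0d^{-1/2-\kappa},\qquad s(0)\le1/2 .
\]
By \eqref{eq:power}, $|\zeta|\le Cc_0\,\xi^{1+2\kappa}$ until the exit time. For small $c_0$ the trajectory therefore exits at $\xi=\delta$ with $|\zeta|\le\delta'$, and converges to $Z_+$. The first two conditions define a rectangle of area of order $d^{-1-\kappa}$, on which the density is at least $cd$. The third fails with probability at most $e^{-d/8}$. This proves (a).

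\subsection{Unbalanced targets}
Let $v_i=u_i-m_iu_\star$. By \eqref{eq:flow},
\[
\dot v_i=-f(s)v_j+\big[sf(s)-w_im_iT(m_i)\big]v_i .
\]
For $d\ge3$ the vectors $v_1,v_2$ are almost surely linearly independent, and they remain so under this linear system. The cosine $\sigma$ of the angle between them satisfies
\[
\dot\sigma=-f(s)(1-\sigma^2)\Big(\frac{\|v_1\|}{\|v_2\|}+\frac{\|v_2\|}{\|v_1\|}\Big)\le0 .
\]
With at least the probability stated in (b), we have $\sigma(0)\le1/4$ and $m_i(0)\ge-h/(2N)$ for $i=1,2$. Assume this, and take $R$ so large that $h/(2N)\le3/4$.

Whenever $-h/(2N)\le m_i\le3/4$, the Cauchy--Schwarz inequality gives
\[
s\le m_1m_2+\tfrac14\|v_1\|\|v_2\|\le\sqrt{m_i^2+\tfrac1{16}}<\tfrac45 .
\]
Since $|m_j-m_is|\le1$, equation \eqref{eq:ode} and Lemma~\ref{lem:g}(b) then give
\[
\dot m_i\ge\tfrac7{16}\,w_2\,\tau(h/2)-\tfrac14e^{-N/20}.
\]
By Lemma~\ref{lem:g}(c,d), $\tau(h/2)\ge\frac h2\nu^{-1/2}e^{-h^2/(4\nu)}$. So the right-hand side is a positive constant for $R\ge R_1(w_\star)$. Both overlaps therefore reach $3/4$ and never fall below it. From then on $s\ge2(3/4)^2-1=1/8$, and the limit is collapsed. \qed

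\end{document}
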